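# MINIMAX RATES FOR ONLINE LUM CLASSIFICATION WITH NON-IDENTICAL SAMPLING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider online classification with Large-margin Unified Machines (LUMs) in a reproducing kernel Hilbert space. The sampling marginals approach their limit at rate $t^{-b}$ in the dual of a Hölder space, and the approximation error is $O(\lambda^\beta)$. Wang bounded the excess misclassification error in this setting by $O(T^{-\omega^*})$, where $\omega^*\le\frac{\beta}{1+\beta}\min\{\frac15,\frac b4\}$. Under the same assumptions we prove that the minimax exponent is $\min\{\frac{\beta}{2(1+\beta)},b\beta\}$, and we attain it, with no logarithmic factor, by a new online algorithm. We also prove that the best exponent of Wang's gradient algorithm with polynomial step sizes is exactly $\frac{\beta}{1+\beta}\min\{\frac12,b\}$. For $b<\frac12$, therefore, no choice of varying thresholds makes that algorithm optimal.

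**Keywords:** non-identical distributions; online classification; LUM loss; minimax rate; reproducing kernel Hilbert spaces

**2010 MR Subject Classification:** 62H30; 62C20; 68T05

## 1 Introduction

A soft classifier estimates the class conditional probability, whereas a hard classifier looks only for the decision boundary. Liu, Zhang and Wu [1] joined the two approaches in the LUM family of losses. As in [2], we set the shape parameter of this family to $a=1$.

**Definition 1.1** The LUM loss with threshold parameter $c\ge0$ is

$$V^c(u)=\begin{cases}1-u&\text{if }u\le\frac c{1+c},\\[2pt] \dfrac1{(1+c)\big((1+c)u-c+1\big)}&\text{if }u>\frac c{1+c}.\end{cases}$$

Comparison theorems and batch learning rates for LUMs are given in [3, 4]. For i.i.d. samples, stochastic gradient methods with smooth convex Lipschitz losses reach an excess generalization error of order $T^{-\beta/(1+\beta)}$ up to logarithms [5, 6]. For $V^0$ this gives the misclassification exponent $\frac\beta{2(1+\beta)}$.

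Online learning with converging marginals was developed by Smale and Zhou [7] and by Hu and Zhou [8], and losses that change along the iteration were analysed in [9]. The closest work to ours is that of Wang [2, Theorem 2.13], who combined these two features for LUMs. We keep the assumptions of that theorem and improve it in two ways.

The first contribution is the optimal rate. We construct an online algorithm with error $O(T^{-\min\{\beta/(2+2\beta),\,b\beta\}})$ and prove a matching lower bound for all algorithms. Thus non-identical sampling costs nothing in the rate exactly when $b\ge\frac1{2+2\beta}$.

The algorithm draws on three known ideas. These are antisymmetric tests for the total variation distance (Yatracos [10], Baraud [11, 12]), exponential weights in zero-sum games [13, 14], and shifts of a Gaussian prior as in PAC-Bayesian margin bounds [15]. The robust posteriors of [12] estimate the distribution from which the data come. Here the error is measured under another marginal, which may be singular to every sampling marginal. The additional task is to keep the Hölder norm of the estimator small enough for its accuracy to carry over.

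The second contribution concerns the algorithm of [2] itself. We find its best exponent, which is at least $2.5$ times the one in [2], and show that it is below the minimax exponent when $b<\frac12$. The lower bound is in the spirit of the work of Long and Servedio [16] on the sensitivity of convex losses to outliers, although no label is corrupted in our example.

Section 2 gives the setting, the algorithms and the theorems. Section 3 contains the key estimates. The upper bounds are proved in Section 4, and the lower bounds follow from three examples in Section 5. Section 6 concludes, and the Appendix proves a lemma on the loss.

## 2 Backgrounds and Main Results

Let $(X,d)$ be a separable metric space, $Y=\{-1,1\}$ and $Z=X\times Y$. A real function $f$ classifies by $\operatorname{sgn}(f)$, with $\operatorname{sgn}(0)=1$. Fix $0<s\le\frac12$. The space $C^s(X)$ has norm $\|f\|_\infty+|f|_{C^s}$, where $|f|_{C^s}=\sup_{x\ne u}|f(x)-f(u)|/d(x,u)^s$.

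### 2.1 Sampling with Non-identical Distributions

The samples $z_t=(x_t,y_t)$ are independent. The input $x_t$ has law $\rho_X^{(t)}$, and the conditional law $\rho_x$ of the label does not depend on $t$. We assume that the regression function $f_\rho(x)=\int_Yy\,d\rho_x$ belongs to $C^s(X)$.

**Definition 2.2** The marginals converge with exponent $b>0$ to a probability measure $\rho_X$ if

$$\delta_t:=\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le C_0t^{-b},\qquad t\in\mathbb N.\tag{2.1}$$

Errors are measured under the law $\rho$ formed from $\rho_X$ and $\rho_x$. We write $\|\cdot\|_q$ for the norm of $L^q(\rho_X)$.

### 2.2 The Reproducing Kernel Hilbert Space

Let $K\in C^{2s}(X\times X)$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. Since $\|K_x-K_u\|_K^2=K(x,x)-2K(x,u)+K(u,u)$, there is a constant $\kappa_{2s}$ such that

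$$\|K_x-K_u\|_K\le\kappa_{2s}d(x,u)^s,\qquad\|g\|_\infty\le\kappa\|g\|_K,\qquad|g|_{C^s}\le\kappa_{2s}\|g\|_K\tag{2.2}$$

for all $x,u\in X$ and $g\in\mathcal H_K$. The space $\mathcal H_K$ is separable, and we fix an orthonormal basis $\{\phi_j\}$.

### 2.3 Some Conventions

Let $\mathcal R$ be the misclassification error under $\rho$, and let $f_{bayes}=\operatorname{sgn}(f_\rho)$. For every measurable $f$,

$$\mathcal R_{ex}(f):=\mathcal R(\operatorname{sgn}f)-\mathcal R(f_{bayes})=\int_{\{\operatorname{sgn}f\ne f_{bayes}\}}|f_\rho|\,d\rho_X\le\|f-f_\rho\|_1.\tag{2.3}$$

For $m\in[-1,1]$ define

$$\mathcal V^c_m(u)=\tfrac{1+m}2V^c(u)+\tfrac{1-m}2V^c(-u),\qquad e^c_m(u)=\mathcal V^c_m(u)-\inf_{v\in\mathbb R}\mathcal V^c_m(v).$$

The excess generalization error is $\mathcal E^c(f)=\int_Xe^c_{f_\rho(x)}(f(x))\,d\rho_X$.

**Definition 2.3** The approximation error has exponent $0<\beta\le1$ if

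$$\mathcal D(\lambda):=\min_{f\in\mathcal H_K}\Big\{\mathcal E^0(f)+\frac\lambda2\|f\|_K^2\Big\}\le\mathcal D_0\lambda^\beta,\qquad\lambda>0.\tag{2.4}$$

The minimizer $g_\lambda$ then satisfies

$$\mathcal E^0(g_\lambda)\le\mathcal D_0\lambda^\beta,\qquad\|g_\lambda\|_K^2\le2\mathcal D_0\lambda^{\beta-1}.\tag{2.5}$$

The link function of $V^0$, which converts a score into a conditional mean, is

$$\sigma(u)=\operatorname{sgn}(u)\,\frac{(1+|u|)^2-1}{(1+|u|)^2+1}.$$

It is odd, strictly increasing and $1$-Lipschitz, and $u/2\le\sigma(u)\le u$ on $[0,1]$.

In the upper bounds, $C$ denotes constants that depend only on $b,\beta,C_0,\mathcal D_0,\kappa,\kappa_{2s},|f_\rho|_{C^s}$ and the fixed parameters of the algorithm. We write $A\lesssim B$ for $A\le CB$.

### 2.4 Online Learning Algorithms for Classification

**Definition 2.4** ([2]) The *gradient algorithm* starts from $f_1=0$ and sets

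$$f_{t+1}=f_t-\eta_t\big\{(V^{c_t})'(y_tf_t(x_t))\,y_tK_{x_t}+\lambda_tf_t\big\}.\tag{2.6}$$

The new algorithm updates a probability measure on candidate functions. Let $\Pi$ be the law of an array $\xi=(\xi_{ij})$ of independent standard normal variables. Put $W_i(x,\xi)=\sum_j\xi_{ij}\phi_j(x)$, with value $0$ where the series diverges. These functions are jointly measurable, and under $\Pi$ they are independent centred Gaussian processes with covariance $K$. For a nondecreasing sequence of positive integers $N_t$, set

$$F_t(x,\xi)=\frac1{N_t}\sum_{i=1}^{N_t}W_i(x,\xi),\qquad U_t(x,\xi)=\sigma(F_t(x,\xi)).$$

Two predictions $u,v\in[-1,1]$ are compared on a label $y$ by

$$\Psi(y;u,v)=\Big(y-\frac{u+v}2\Big)\big(I_{\{u>v\}}-I_{\{u<v\}}\big).$$

Up to normalization, this is the total variation test of [11, 12] for two laws on $Y$.

**Definition 2.5** Let $\mu_t>0$ and $\Lambda_t=\mu_1+\dots+\mu_t$. The *comparison algorithm* starts from $S_0=0$. At step $t$ it forms

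$$dP_t=\frac{e^{S_{t-1}/\Lambda_t}\,d\Pi}{\int e^{S_{t-1}/\Lambda_t}\,d\Pi},\qquad p_t(x)=\int U_t(x,\xi)\,dP_t(\xi).$$

After receiving $z_t$, it sets

$$\ell_t(\xi)=\int\Psi\big(y_t;U_t(x_t,\xi),U_t(x_t,\xi')\big)\,dP_t(\xi'),\qquad S_t=S_{t-1}+\ell_t.$$

Its output at time $T$ is $\bar p_T=\frac1T\sum_{t=1}^Tp_t$.

This algorithm is deterministic and does not need to know $T$. Since $S_{t-1}$ depends on $\xi$ only through $F_1(x_1,\xi),\dots,F_{t-1}(x_{t-1},\xi)$, each value $p_t(x)$ is a ratio of Gaussian integrals of dimension at most $t$. We do not claim that these can be computed in polynomial time.

### 2.5 The Main Results

**Theorem 2.6** Let $f_\rho\in C^s(X)$ and $K\in C^{2s}(X\times X)$, and assume (2.1) and (2.4). Take

$$\nu=\min\Big\{b,\frac1{2(1+\beta)}\Big\},\qquad N_t=\lceil t^{2\beta\nu}\rceil,\qquad\mu_t=t^{-(2+\beta)\nu}.$$

Then for all $T\ge1$ the comparison algorithm satisfies

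$$\mathbb E\,\mathcal R_{ex}(\bar p_T)\le\mathbb E\|\bar p_T-f_\rho\|_1\le C\,T^{-\min\left\{\frac\beta{2(1+\beta)},\ b\beta\right\}}.$$

The middle term shows that the class conditional probability is estimated at the same rate. For the lower bounds, let $\mathcal P(b,\beta)$ be the class of sampling models $(\rho,\{\rho_X^{(t)}\})$ with $|f_\rho|_{C^s}\le2$ that satisfy (2.1) and (2.4) with $C_0=\mathcal D_0=11$.

**Theorem 2.7** For every $0<s\le\frac12$, $b>0$ and $0<\beta\le1$, there are a separable metric space $X$, a Mercer kernel $K\in C^{2s}(X\times X)$ and $c_*>0$ with the following property. For every $T\ge1$ and every estimator $\hat f_T$ based on $z_1,\dots,z_T$, possibly randomized,

$$\sup_{\mathcal P(b,\beta)}\mathbb E\,\mathcal R_{ex}(\hat f_T)\ge c_*\,T^{-\min\left\{\frac\beta{2(1+\beta)},\ b\beta\right\}}.$$

The next two theorems concern the last iterate of (2.6).

**Theorem 2.8** Keep the assumptions of Theorem 2.6 on the model and the kernel. Let $\lambda_t=\lambda_1t^{-\gamma}$, $\eta_t=\eta_1t^{-\alpha}$ and $c_t=c_1t^{-\theta}$, where all six parameters are positive, $\alpha+\gamma\le1$ and $\gamma<2b$. Then

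$$\mathbb E\,\mathcal R_{ex}(f_{T+1})\le C\,T^{-\omega}\sqrt{\log(T+1)},\qquad\omega=\min\Big\{\frac{\beta\gamma}2,\ \frac\alpha2,\ \theta,\ b-\frac\gamma2\Big\}.$$

The logarithm can be omitted if $\omega<\min\{\frac\alpha2,b-\frac\gamma2\}$. The choice $\gamma=\frac{\min\{1,2b\}}{1+\beta}$, $\alpha=\beta\gamma$, $\theta\ge\frac{\beta\gamma}2$ gives $\omega=\frac\beta{1+\beta}\min\{\frac12,b\}$.

**Theorem 2.9** For $0<b<1$, the pair $(X,K)$ in Theorem 2.7 can be chosen so that the following also holds. Let $\eta_t=\eta_1t^{-\alpha}$ with $\eta_1>0$ and $\alpha\ge0$. Let $c_t\ge0$ and $\lambda_t\ge0$ be arbitrary deterministic sequences with $\eta_t\lambda_t\le1$ for all large $t$. Then for all large $T$,

$$\sup_{\mathcal P(b,\beta)}\mathbb E\,\mathcal R_{ex}(f_{T+1})\ge\frac1{256}\,T^{-\frac{b\beta}{1+\beta}}.$$

For comparison, the exponent stated in [2, Theorem 2.13] is

$$\omega^*=\min\Big\{\frac{\gamma\beta}2,\frac{\theta-\gamma}2,\frac12-\frac{\gamma(3-\beta)}4-\frac\alpha2,\frac{1-2\gamma+\theta-\alpha}2,\frac{\alpha-\gamma}4,\frac{b-2\gamma}4\Big\}.$$

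The conditions imposed there imply $\alpha+\gamma<1$ and $\gamma<b/2$. Moreover $\omega^*\le\omega$ and $\omega^*<\min\{\frac\alpha2,b-\frac\gamma2\}$. Hence Theorem 2.8 implies that bound for every admissible choice of parameters.

The first and fifth entries of $\omega^*$ give $\gamma\ge2\omega^*/\beta$ and $\alpha\ge\gamma+4\omega^*$. Substituting these in the third and sixth entries yields the first row below.

| | Best exponent | $\beta=1,\ b=\frac14$ | $\beta=1,\ b=2$ |
|---|---|---|---|
| Bound of [2] | at most $\frac\beta{1+\beta}\min\{\frac15,\frac b4\}$ | $\frac1{32}$ | $\frac1{10}$ |
| Gradient algorithm (exact) | $\frac\beta{1+\beta}\min\{\frac12,b\}$ | $\frac18$ | $\frac14$ |
| Comparison algorithm (minimax) | $\frac\beta{1+\beta}\min\{\frac12,(1+\beta)b\}$ | $\frac14$ | $\frac14$ |

As in [2], no capacity condition is assumed. Optimality refers to this generality, and particular kernels may allow faster rates.

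## 3 Key Analysis and Conclusions

We first describe the effect of the threshold. The analysis in [2] uses $\|V^c-V^0\|_\infty\le c$. For excess errors, the additive cost is only of order $c^2$.

**Lemma 3.10** Let $m\in[-1,1]$, $u\in\mathbb R$ and $c>0$.

(1) $|m-\sigma(u)|^2\le2e^0_m(u)$, $\ e^0_{\sigma(u)}(u)=0$ and $e^0_m(0)\le m^2$.

(2) $e^c_m(u)\le4e^0_m(u)+4c^2$ and $e^0_m(u)\le(1+c)(2+c)e^c_m(u)+c^2$.

(3) If $0\le c'\le c$, then $e^{c'}_m(u)\le e^c_m(u)+(1-c'/c)\,e^0_m(u)$.

The proof is in the Appendix. Part (1) and (2.3) give a form of the comparison theorem of [3]:

$$\mathcal R_{ex}(f)\le\|\sigma(f)-f_\rho\|_1\le\sqrt{2\mathcal E^0(f)}.\tag{3.1}$$

We turn to the comparison algorithm. The function $\Psi$ is affine in $y$, antisymmetric in $(u,v)$ and bounded by $2$ in absolute value. For $m,u,v\in[-1,1]$, writing $m-\frac{u+v}2=(m-u)+\frac{u-v}2$ gives

$$\Psi(m;u,v)\ge\tfrac12|u-v|-|m-u|\ge\tfrac12|m-v|-\tfrac32|m-u|.\tag{3.2}$$

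Let $H(P)$ be the Kullback–Leibler divergence of $P$ from $\Pi$. For $\Lambda>0$ and bounded measurable $S$, the Gibbs variational formula states that

$$\Gamma(S,\Lambda):=\Lambda\log\int e^{S/\Lambda}d\Pi=\max_P\Big\{\int S\,dP-\Lambda H(P)\Big\},\tag{3.3}$$

with the maximum attained at $dP\propto e^{S/\Lambda}d\Pi$. By monotone convergence, the inequality $\int S\,dP\le\Lambda H(P)+\Gamma(S,\Lambda)$ also holds for unbounded $S\ge0$.

**Lemma 3.11** For every sample sequence and every probability measure $Q$,

$$\sum_{t=1}^T\Big\{\int\ell_t\,dQ+\mu_tH(P_t)\Big\}\le\Lambda_TH(Q)+\sum_{t=1}^T\frac2{\Lambda_t}.$$

**Proof** Antisymmetry gives $\int\ell_t\,dP_t=0$. Since $|\ell_t|\le2$, Hoeffding's lemma yields

$$\Gamma(S_t,\Lambda_t)-\Gamma(S_{t-1},\Lambda_t)=\Lambda_t\log\int e^{\ell_t/\Lambda_t}dP_t\le\frac2{\Lambda_t}.$$

For $t\ge2$, two applications of (3.3) give

$$\Gamma(S_{t-1},\Lambda_t)=\int S_{t-1}\,dP_t-\Lambda_tH(P_t)\le\Gamma(S_{t-1},\Lambda_{t-1})-\mu_tH(P_t).$$

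Also $\Gamma(S_0,\Lambda_1)=H(P_1)=0$. Summing, we obtain

$$\Gamma(S_T,\Lambda_T)+\sum_{t=1}^T\mu_tH(P_t)\le\sum_{t=1}^T\frac2{\Lambda_t}.$$

Finally, $\int S_T\,dQ-\Lambda_TH(Q)\le\Gamma(S_T,\Lambda_T)$ by (3.3). ∎

We keep the terms $\mu_tH(P_t)$ because they control the smoothness of the predictions.

**Lemma 3.12** For every $t$, we have $|p_t|_{C^s}\le\kappa_{2s}\sqrt{2(H(P_t)+1)/N_t}$.

**Proof** Fix $x,u\in X$. If $K_x=K_u$, then $p_t(x)=p_t(u)$. Otherwise

$$G=\sqrt{N_t}\,\frac{F_t(x,\cdot)-F_t(u,\cdot)}{\|K_x-K_u\|_K}$$

is standard normal under $\Pi$. With $r=\sqrt{2(H(P_t)+1)}$, the variational inequality gives

$$r\int|G|\,dP_t\le H(P_t)+\log\int e^{r|G|}d\Pi\le H(P_t)+\log2+\frac{r^2}2\le r^2.$$

As $\sigma$ is $1$-Lipschitz, $|p_t(x)-p_t(u)|\le r\|K_x-K_u\|_K/\sqrt{N_t}$. Now apply (2.2). ∎

The next inequality is the central estimate. It is linear in $\delta_t\|g\|_K$, whereas an argument through $\mathcal E^0$ and (3.1) produces the square root of this quantity.

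**Theorem 3.13** Put $M=2+|f_\rho|_{C^s}$. For every $g\in\mathcal H_K$ and $T\ge1$,

$$\begin{aligned}\mathbb E\|\bar p_T-f_\rho\|_1\le{}&3\|\sigma(g)-f_\rho\|_1+\frac{\Lambda_TN_T}T\|g\|_K^2+\frac{4M+3\kappa_{2s}\|g\|_K}T\sum_{t=1}^T\delta_t\\&+\frac1T\sum_{t=1}^T\Big\{\frac{3\kappa}{\sqrt{N_t}}+\frac4{\Lambda_t}+2\mu_t+\frac{\kappa_{2s}^2\delta_t^2}{4N_t\mu_t}\Big\}.\end{aligned}$$

**Proof** Let $Q$ be obtained from $\Pi$ by adding $\langle g,\phi_j\rangle_K$ to $\xi_{ij}$ for all $j$ and all $i\le N_T$. The Cameron–Martin formula gives $H(Q)=N_T\|g\|_K^2/2$. For every $t\le T$, the variable $F_t(x,\cdot)$ is normal under $Q$, with mean $g(x)$ and variance $K(x,x)/N_t$. Therefore

$$\int|U_t(x,\xi)-f_\rho(x)|\,dQ(\xi)\le|\sigma(g(x))-f_\rho(x)|+\frac\kappa{\sqrt{N_t}}.$$

The measure $P_t$ depends only on $z_1,\dots,z_{t-1}$. Since $\Psi$ is affine in $y$, averaging over $y_t$ replaces it by $f_\rho(x_t)$. By (3.2) and Jensen's inequality,

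$$\mathbb E_{z_t}\int\ell_t\,dQ\ge\frac12\int_X|p_t-f_\rho|\,d\rho_X^{(t)}-\frac32\int_X|\sigma(g)-f_\rho|\,d\rho_X^{(t)}-\frac{3\kappa}{2\sqrt{N_t}}.$$

For $p:X\to[-1,1]$ in $C^s(X)$, the function $|p-f_\rho|$ has $C^s(X)$ norm at most $M+|p|_{C^s}$. Replacing $\rho_X^{(t)}$ by $\rho_X$ in both integrals thus costs at most

$$\delta_t\big(2M+\tfrac32\kappa_{2s}\|g\|_K\big)+\tfrac12\delta_t|p_t|_{C^s}.$$

By Lemma 3.12 and the inequality $xy\le\mu_ty^2+x^2/(4\mu_t)$,

$$\tfrac12\delta_t|p_t|_{C^s}\le\mu_t\big(H(P_t)+1\big)+\frac{\kappa_{2s}^2\delta_t^2}{8N_t\mu_t}.$$

Consequently

$$\begin{aligned}\|p_t-f_\rho\|_1\le{}&2\Big\{\mathbb E_{z_t}\int\ell_t\,dQ+\mu_tH(P_t)\Big\}+3\|\sigma(g)-f_\rho\|_1+\delta_t\big(4M+3\kappa_{2s}\|g\|_K\big)\\&+\frac{3\kappa}{\sqrt{N_t}}+2\mu_t+\frac{\kappa_{2s}^2\delta_t^2}{4N_t\mu_t}.\end{aligned}$$

Take expectations and average over $t\le T$. Lemma 3.11 and the convexity of the norm finish the proof. ∎

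## 4 The Proofs of the Upper Bounds

### 4.1 Proof of Theorem 2.6

We apply Theorem 3.13 to $g=g_\lambda$ with $\lambda=T^{-2\nu}$. By (2.5) and (3.1),

$$\|\sigma(g)-f_\rho\|_1\lesssim T^{-\beta\nu},\qquad\|g\|_K\lesssim T^{(1-\beta)\nu}.$$

The definition of $\nu$ gives $\delta_t\le C_0t^{-\nu}$ and $(2+\beta)\nu\le1-\beta\nu<1$. Recall that $\frac1T\sum_{t\le T}t^{-q}\le T^{-q}/(1-q)$ for $0\le q<1$. Hence

$$\frac{\Lambda_TN_T}T\|g\|_K^2\lesssim T^{-(2+\beta)\nu+2\beta\nu+2(1-\beta)\nu}=T^{-\beta\nu}$$

and

$$\frac{1+\|g\|_K}T\sum_{t=1}^T\delta_t\lesssim T^{(1-\beta)\nu-\nu}=T^{-\beta\nu}.$$

In the last sum of Theorem 3.13, we have $N_t^{-1/2}\le t^{-\beta\nu}$, $\ \Lambda_t\ge t\mu_t\ge t^{\beta\nu}$, $\ \mu_t\le t^{-\beta\nu}$ and

$$\frac{\delta_t^2}{N_t\mu_t}\le C_0^2\,t^{-2\nu-2\beta\nu+(2+\beta)\nu}=C_0^2\,t^{-\beta\nu}.$$

Thus $\mathbb E\|\bar p_T-f_\rho\|_1\lesssim T^{-\beta\nu}$, and (2.3) completes the proof. ∎

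### 4.2 Proof of Theorem 2.8

Define

$$G_t(f)=\mathcal E^{c_t}(f)+\frac{\lambda_t}2\|f\|_K^2\ge0,\qquad r_t=\mathbb E\,G_t(f_t).$$

Let $t_1$ be the first index with $\eta_t\lambda_t\le1$. Since $|(V^c)'|\le1$, the iterates up to time $t_1$ are bounded in norm by a constant. For $t\ge t_1$,

$$\lambda_{t+1}\|f_{t+1}\|_K\le(1-\eta_t\lambda_t)\lambda_t\|f_t\|_K+\eta_t\lambda_t\kappa.$$

So $\lambda_t\|f_t\|_K\lesssim1$ for all $t$, and the expression in braces in (2.6) has uniformly bounded norm.

**Lemma 4.14** Let $g$ be a bounded random element of $\mathcal H_K$ that depends only on $z_1,\dots,z_{t-1}$. Then

$$\begin{aligned}\mathbb E_{z_t}\|f_{t+1}-g\|_K^2\le{}&(1-\eta_t\lambda_t)\|f_t-g\|_K^2-2\eta_t\{G_t(f_t)-G_t(g)\}\\&+C\eta_t\big\{\eta_t+t^{-b}(1+\|f_t\|_K+\|g\|_K)\big\}.\end{aligned}$$

**Proof** The update (2.6) is a gradient step for the $\lambda_t$-strongly convex function $J_t(f)=V^{c_t}(y_tf(x_t))+\frac{\lambda_t}2\|f\|_K^2$. Expanding the square gives

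$$\|f_{t+1}-g\|_K^2\le(1-\eta_t\lambda_t)\|f_t-g\|_K^2-2\eta_t\{J_t(f_t)-J_t(g)\}+C\eta_t^2.$$

The function $\mathcal V^c_m(u)$ is bounded by $1+|u|$, is $1$-Lipschitz in $u$ and is $|u|$-Lipschitz in $m$. By (2.2), the map $x\mapsto\mathcal V^c_{f_\rho(x)}(f(x))$ has $C^s(X)$ norm at most $C(1+\|f\|_K)$. Take the expectation over $z_t$ and apply (2.1) with $f=f_t$ and $f=g$. ∎

**Step 1: norms and averaged errors.** Put $n=T+1$, $R=n^{\gamma/2-\omega}$ and $g=g_{\lambda_n}$. Since $2\omega\le\gamma$, we have $R\ge1$ and $t^{-2\omega}\lesssim\lambda_tR^2$ for $t\le n$. The definition of $\omega$, (2.5) and Lemma 3.10(2) now give, for $t\le n$,

$$\|g\|_K\lesssim R,\qquad G_t(g)+\eta_t\lesssim\lambda_tR^2,\qquad t^{-b}\lesssim\lambda_tR.$$

In particular, for another constant $C'$,

$$Ct^{-b}(1+\|f_t\|_K+\|g\|_K)\le\tfrac12\lambda_t\|f_t-g\|_K^2+C'\lambda_tR^2.$$

Writing $d_t=\mathbb E\|f_t-g\|_K^2$, we obtain from Lemma 4.14

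$$d_{t+1}+2\eta_tr_t\le\big(1-\tfrac12\eta_t\lambda_t\big)d_t+C\eta_t\lambda_tR^2,\qquad t\le n.\tag{4.1}$$

Induction from $t_1$ shows that $d_t\lesssim R^2$. Hence $\mathbb E\|f_t\|_K\lesssim R$ for all $t\le n$.

Let $k_0=\lceil n/2\rceil$ and sum (4.1) over $k_0\le t\le n$. As $\alpha+\gamma\le1$, this gives

$$\frac1n\sum_{t=k_0}^nr_t\lesssim\frac{R^2}{n\eta_n}+\lambda_nR^2\lesssim n^{-2\omega}.\tag{4.2}$$

**Step 2: the last iterate.** We adapt the suffix averaging argument of Shamir and Zhang [17]. For $k_0\le k\le t\le n$, we have $\lambda_t\le\lambda_k$ and

$$1-c_t/c_k\le\theta\log(t/k)\le2\theta(n-k)/n.$$

Parts (2) and (3) of Lemma 3.10 therefore imply

$$\mathbb E\,G_t(f_k)\le r_k+C\,\frac{n-k}n\,(r_k+c_k^2).$$

Put $\Delta=n^{-\alpha}+n^{-b}R$ and $\bar r_k=\sum_{t=k}^n\eta_tr_t\big/\sum_{t=k}^n\eta_t$. Apply Lemma 4.14 with $f_k$ in place of $g$, take expectations and sum over $k\le t\le n$. The squared distances telescope and the first of them is zero, so

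$$\bar r_k-r_k\le C\Delta+C\,\frac{n-k}n\,(r_k+c_k^2).$$

For $k_0\le k<n$ it follows that

$$\bar r_{k+1}-\bar r_k=\frac{\eta_k(\bar r_k-r_k)}{\sum_{t=k+1}^n\eta_t}\le\frac{C\Delta}{n-k}+\frac Cn(r_k+c_k^2).$$

We sum over $k$, use $\bar r_n=r_n$, and bound both $\bar r_{k_0}$ and $\frac1n\sum_kr_k$ by (4.2). The result is

$$r_n\lesssim n^{-2\omega}+\big(n^{-\alpha}+n^{-(b-\gamma/2)-\omega}\big)\log n.$$

By Lemma 3.10(2), $\mathbb E\,\mathcal E^0(f_n)\lesssim r_n+c_n^2$. Both forms of the bound now follow from (3.1) and Jensen's inequality. ∎

## 5 Examples and the Lower Bounds

For each $T$ we construct three finite sets, called *pieces*. A piece comes with a partition into *clusters*, a number $h\in(0,1]$ and a Euclidean feature map $\Phi$ with $|\Phi|^2\le2$. In each piece, the first coordinate of $\Phi$ is bounded by $h$ in absolute value, and the other coordinates are constant on clusters.

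Let $X$ be the disjoint union of all pieces for all $T$. Distinct points are at distance $h^{1/s}$ if they share a cluster, and at distance $1$ otherwise. Put $K(x,u)=\langle\Phi(x),\Phi(u)\rangle$ within a piece and $K=0$ across pieces. Then $X$ is a countable metric space, and

$$|K(x,v)-K(u,v)|\le4\,d(x,u)^{2s}.$$

So $K\in C^{2s}(X\times X)$, and neither $X$ nor $K$ depends on $T$.

Each model below is supported on one piece. Its regression function is constant on clusters and vanishes off the piece, so $|f_\rho|_{C^s}\le2$. For $t>T$ we always take $\rho_X^{(t)}=\rho_X$.

Two observations are used to check membership in $\mathcal P(b,\beta)$. First, moving mass $m_1$ within clusters and mass $m_2$ between clusters changes a measure by at most $m_1h+m_2$ in $(C^s(X))^*$. Second, if $\sigma(g)=f_\rho$ holds $\rho_X$-almost everywhere for some $g\in\mathcal H_K$, then Lemma 3.10(1) gives

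$$\mathcal D(\lambda)\le\min\{\|f_\rho\|_2^2,\ \lambda\|g\|_K^2\}\le\|f_\rho\|_2^{2-2\beta}\|g\|_K^{2\beta}\lambda^\beta.\tag{5.1}$$

### 5.1 Proof of Theorem 2.7

**The first example: label noise.** This is Assouad's hypercube argument, see [18]. Let $n=\lceil T^{1/(1+\beta)}\rceil$ and $\epsilon=n^{-\beta/2}/4$. The piece consists of $n$ singleton clusters with orthonormal features, and $h=1$. All marginals are uniform.

For $\chi\in\{-1,1\}^n$ put $f_\rho(i)=\chi_im$, where $m=\sigma(\epsilon)$. The function $g(i)=\chi_i\epsilon$ has $\|g\|_K^2=n\epsilon^2$. So (5.1) gives $\mathcal D(\lambda)\le\epsilon^2n^\beta\lambda^\beta\le\lambda^\beta$.

If two sign vectors differ in one coordinate, the laws of the sample have Kullback–Leibler divergence

$$\frac Tn\,m\log\frac{1+m}{1-m}\le\frac{4T\epsilon^2}n\le\frac14.$$

By Pinsker's inequality their total variation distance is at most $\frac12$. For uniform $\chi$, every estimator therefore misclassifies each point with probability at least $\frac14$. By (2.3), its average excess error is at least $m/4\ge\epsilon/8$, which is of order $T^{-\beta/(2+2\beta)}$.

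**The second example: moving marginals.** Let $h=T^{-b}$ and $\epsilon=h^\beta$. The piece has $2T$ clusters $\{(i,-1),(i,0),(i,1)\}$, with scalar feature $\Phi(i,k)=kh$.

For $\chi\in\{-1,1\}^{2T}$ and $w\in\{-1,1\}$, put $f_\rho=\chi_i\sigma(\epsilon)$ on the $i$th cluster. Let $\rho_X$ be uniform on the points $(i,w\chi_i)$. For $t\le T$, let $\rho_X^{(t)}$ be uniform on the points $(i,0)$, so that $\delta_t\le h\le t^{-b}$.

The function $g=w\epsilon\Phi/h$ satisfies $\sigma(g)=f_\rho$ on the support of $\rho_X$, and $\|g\|_K\le\epsilon/h$. So (5.1) gives $\mathcal D(\lambda)\le\epsilon^2h^{-2\beta}\lambda^\beta=\lambda^\beta$.

Choose $\chi$ and $w$ independently and uniformly. At least half of the clusters contain no sample point. For such a cluster $i$, the pair $(\chi_i,w)$ is still uniform given the sample. Hence the test point $(i,w\chi_i)$ and its Bayes label $\chi_i$ are conditionally independent, and any estimator errs there with probability $\frac12$. The average excess error is at least $\sigma(\epsilon)/4\ge T^{-b\beta}/8$.

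The two examples together prove the theorem. ∎

### 5.2 Proof of Theorem 2.9

**The third example: a point of high leverage.** Let

$$\epsilon=T^{-b\beta/(1+\beta)},\qquad h=\epsilon^{(1-\beta)/\beta},\qquad\text{so that }\epsilon^2h=T^{-b}.$$

The clusters are $\{v_+\}$, $\{v_-\}$ and $\{o,o'\}$, with

$$\Phi(v_\pm)=(\epsilon h,\pm1),\qquad\Phi(o)=(h,0),\qquad\Phi(o')=(-h,0).$$

Put $f_\rho(v_\pm)=\sigma(\epsilon)$ and $f_\rho(o)=f_\rho(o')=\sigma(1)=\frac35$. Since $b<1$, we can fix $t_0\ge6$, independent of $T$, such that for all $t\ge t_0$,

$$\eta_t\lambda_t\le1,\qquad t^{-b}\le\tfrac14,\qquad\iota_t:=\big((1+1/t)^\alpha-1\big)(3\log_2t+1)\le\tfrac15t^{-b}.$$

Take $T>t_0$ so large that $10\epsilon^2\le t_0^{-b}$. The marginals are as follows.

- The measure $\rho_X$ gives mass $10\epsilon^2$ to $o$ and splits the rest equally between $v_+$ and $v_-$.
- For $t<t_0$, the measure $\rho_X^{(t)}$ is uniform on $\{v_+,v_-\}$.
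- For $t_0\le t\le T$, it gives mass $q_t=10\epsilon^2+t^{-b}\le\frac12$ to $o'$ and splits the rest equally between $v_+$ and $v_-$.

For $t<t_0$ we have $\delta_t\le10\epsilon^2\le t^{-b}$. For $t_0\le t\le T$ we have $\delta_t\le10\epsilon^2h+t^{-b}\le11t^{-b}$. Applying (5.1) to $g=\Phi_1/h$ gives

$$\mathcal D(\lambda)\le(11\epsilon^2)^{1-\beta}h^{-2\beta}\lambda^\beta\le11\lambda^\beta.$$

So the model belongs to $\mathcal P(b,\beta)$.

Write $f_t=hA_t\Phi_1+B_t\Phi_2$ and $\psi_t=-(V^{c_t})'$. The function $\psi_t$ is nonincreasing, takes values in $[0,1]$ and equals $1$ on $(-\infty,0]$. By (2.6),

$$A_{t+1}=(1-\eta_t\lambda_t)A_t+\eta_t\zeta_t,\qquad\zeta_t=y_t\,\psi_t(y_tf_t(x_t))\,\Phi_1(x_t)/h\in[-1,1].$$

**Step 1: $A_t$ is pushed down whenever it is nonnegative.** Let $t_0\le t\le T$ and suppose $A_t\ge0$. Then $f_t(v_\pm)=r\pm B_t$ with $r=\epsilon h^2A_t\ge0$. For a label $y$ of mean $\sigma(\epsilon)$,

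$$\mathbb E\,[y\psi_t(yu)]\le\tfrac12\{\psi_t(u)-\psi_t(-u)\}+\epsilon.$$

We average this over $u=r\pm B_t$ and use $\psi_t(r\pm B_t)\le\psi_t(-r\pm B_t)$. It follows that, given $x_t\in\{v_+,v_-\}$, the variable $\zeta_t$ has mean at most $\epsilon^2$. In that case also $|\zeta_t|\le\epsilon$. Since $2^z\le1+z\log2+z^2$ on $[-1,1]$, the conditional mean of $2^{\zeta_t}$ is at most $1+2\epsilon^2$.

Given $x_t=o'$, we have $f_t(o')\le0$, so $\zeta_t=-1$ with probability $\frac45$. The conditional mean of $2^{\zeta_t}$ is then at most $\frac45\cdot\frac12+\frac15\cdot2=\frac45$. Altogether,

$$\mathbb E_{z_t}2^{\zeta_t}\le1+2\epsilon^2-\tfrac15q_t=1-\tfrac15t^{-b}\qquad\text{if }A_t\ge0.\tag{5.2}$$

**Step 2: $A_t$ never becomes large and positive.** Put $a_t=\max\{A_t,0\}/\eta_t$. Before time $t_0$ we have $|\zeta_t|\le\epsilon$, so $a_{t_0}\le1$ for large $T$. Let $\tau$ be the first $t\ge t_0$ with $a_t>3\log_2t$. For $t_0\le t<\tau$,

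$$a_{t+1}\le(1+1/t)^\alpha(a_t+\zeta_t)_+\le(a_t+\zeta_t)_++\iota_t.$$

Suppose also that $t\le T$. If $A_t\ge0$, then (5.2) and $\iota_t\le t^{-b}/5$ give

$$\mathbb E_{z_t}2^{a_{t+1}}\le2^{\iota_t}\big(1+2^{a_t}\mathbb E_{z_t}2^{\zeta_t}\big)\le2^{a_t}+2.$$

If $A_t<0$, then $2^{a_{t+1}}\le4=2^{a_t}+3$. Hence $\mathbb E\,2^{a_{\min\{t,\tau\}}}\le3t$ for $t_0\le t\le T$. Markov's inequality gives $\mathbb P(\tau=t)\le3t^{-2}$. As $\tau>t_0$, we conclude that

$$\mathbb P(\tau\le T)\le3/t_0\le\tfrac12.$$

The event $\{\tau>T\}$ depends only on $z_1,\dots,z_{T-1}$. On this event, for large $T$ and every value of $z_T$,

$$\epsilon h^2A_{T+1}\le\epsilon\,\eta_T(3\log_2T+1)<\eta_T/2.\tag{5.3}$$

**Step 3: the last sample.** Each of the outcomes $z_T=(v_+,1)$ and $z_T=(v_+,-1)$ has probability at least $\frac1{16}$. The resulting values of $B_{T+1}$ differ by

$$\eta_T\{\psi_T(f_T(v_+))+\psi_T(-f_T(v_+))\}\ge\eta_T.$$

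So one of them has $|B_{T+1}|\ge\eta_T/2$. By (5.3), with probability at least $\frac1{32}$,

$$\min\{f_{T+1}(v_+),f_{T+1}(v_-)\}=\epsilon h^2A_{T+1}-|B_{T+1}|<0.$$

Each of $v_\pm$ has $\rho_X$-mass at least $\frac14$, and $f_\rho(v_\pm)\ge\epsilon/2$. By (2.3), $\mathbb E\,\mathcal R_{ex}(f_{T+1})\ge\epsilon/256$. ∎

## 6 Conclusions

Under the assumptions of [2], the minimax excess misclassification error is of order $T^{-\beta/(2+2\beta)}+T^{-b\beta}$, and the comparison algorithm attains it online. For $b\ge\frac12$, the much cheaper gradient algorithm attains it up to a factor $\sqrt{\log T}$. For $b<\frac12$, the gradient algorithm with polynomial step sizes loses a power of $T$, however its thresholds vary. We leave open whether the minimax rate can be reached in polynomial time in that range, and whether it can be reached without knowing $\beta$ and $b$.

## Appendix

We prove Lemma 3.10. Write $V=V^0$, $p=\frac{1+m}2$, $q=\frac{1-m}2$ and $L(u)=\operatorname{sgn}(u)\log(1+|u|)$. Then $V(u)=e^{-L(u)}$ and $\sigma(u)=\tanh L(u)$. Hence $\inf\mathcal V_m^0=2\sqrt{pq}=\sqrt{1-m^2}$, and

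$$e_m^0(u)=(A-B)^2,\qquad A=\sqrt p\,e^{-L(u)/2},\quad B=\sqrt q\,e^{L(u)/2},\quad AB\le\tfrac12.\tag{A.1}$$

**(1)** With $\pi=(1+\sigma(u))/2$, formula (A.1) becomes

$$e_m^0(u)=2\cosh L(u)\,\big(\sqrt{p(1-\pi)}-\sqrt{q\pi}\big)^2.$$

This vanishes when $m=\sigma(u)$. Moreover $p-\pi=p(1-\pi)-q\pi$, and $\sqrt{p(1-\pi)}+\sqrt{q\pi}\le1$ by the Cauchy–Schwarz inequality. So $|m-\sigma(u)|^2=4(p-\pi)^2\le2e_m^0(u)$. Finally, $e_m^0(0)=1-\sqrt{1-m^2}\le m^2$.

**(2)** Let $w$ be the point of $[-1,1]$ nearest to $(1+c)u/c$, and put $v=(1+c)u-cw$. Checking the three cases $u\ge\frac c{1+c}$, $|u|<\frac c{1+c}$ and $u\le-\frac c{1+c}$ in Definition 1.1 gives

$$(1+c)\mathcal V_m^c(u)=\mathcal V_m^0(v)+c(1-mw).$$

The infima of the two terms are approached simultaneously, with $v$ and $w$ of the sign of $m$. Thus

$$(1+c)\inf\mathcal V_m^c=\sqrt{1-m^2}+c(1-|m|),\qquad(1+c)e_m^c(u)=e_m^0(v)+c(|m|-mw).\tag{A.2}$$

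We have $uv\ge0$, $|v|\le(1+c)|u|$ and $|u|\le|v|+c$. So $k=L(v)-L(u)$ satisfies $|k|\le\log(1+c)$, and $2\cosh k\le2+\frac{c^2}{1+c}$. By (A.1), $(A+B)^2\le e_m^0(u)+2$. Therefore

$$\begin{aligned}e_m^0(v)&=\big((A-B)\cosh\tfrac k2-(A+B)\sinh\tfrac k2\big)^2\\&\le2\cosh k\cdot e_m^0(u)+2(\cosh k-1)\le(2+c)e_m^0(u)+c^2.\end{aligned}\tag{A.3}$$

The same bound holds with $u$ and $v$ exchanged. Since $e_m^0(v)\le(1+c)e_m^c(u)$ by (A.2), the second inequality of (2) follows.

For the first inequality, we may assume $m\ge0$ by symmetry. The term $cm(1-w)$ vanishes if $w=1$. Otherwise $u<c$, so $m\le|m-\sigma(u)|+c$. Part (1) then gives

$$cm(1-w)\le2c|m-\sigma(u)|+2c^2\le2e_m^0(u)+3c^2.$$

With (A.2) and (A.3), this yields $(1+c)e_m^c(u)\le(4+c)e_m^0(u)+4c^2$, which implies the claim.

**(3)** Put $\tau=c/(1+c)$. Then

$$V^c(u)=(1-\tau)\,V\Big(\frac{u-\tau}{1-\tau}\Big).$$

This is the perspective of the convex function $V$ composed with an affine map, so it is convex in $\tau\in[0,1)$. By (A.2), $\inf\mathcal V_m^c$ is affine in $\tau$. Hence $e_m^c(u)$ is convex in $\tau$. With $\tau'=c'/(1+c')$,

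$$e_m^{c'}(u)\le\frac{\tau'}\tau\,e_m^c(u)+\Big(1-\frac{\tau'}\tau\Big)e_m^0(u).$$

The claim follows from $c'/c\le\tau'/\tau\le1$. ∎

## References

[1] Liu Y, Zhang H H, Wu Y. Hard or soft classification? Large-margin unified machines[J]. Journal of the American Statistical Association, 2011, 106(493): 166–177.

[2] Wang Z X. Online LUM classification with varying thresholds and non-identical sampling distributions[J]. Journal of Mathematics (PRC), 2023, 43(3): 229–246.

[3] Benabid A, Fan J, Xiang D H. Comparison theorems on large-margin learning[J]. International Journal of Wavelets, Multiresolution and Information Processing, 2021, 19(5): 2150015.

[4] Fan J, Xiang D H. Quantitative convergence analysis of kernel based large-margin unified machines[J]. Communications on Pure & Applied Analysis, 2020, 19(8): 4069.

[5] Lin J, Camoriano R, Rosasco L. Generalization properties and implicit regularization for multiple passes SGM[C]. International Conference on Machine Learning, 2016. arXiv:1605.08375.

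[6] Lin J, Zhou D X. Online learning algorithms can converge comparably fast as batch learning[J]. IEEE Transactions on Neural Networks and Learning Systems, 2018, 29(6): 2367–2378.

[7] Smale S, Zhou D X. Online learning with Markov sampling[J]. Analysis and Applications, 2009, 7(1): 87–113.

[8] Hu T, Zhou D X. Online learning with samples drawn from non-identical distributions[J]. Journal of Machine Learning Research, 2009, 10: 2873–2898.

[9] Hu T, Xiang D H, Zhou D X. Online learning for quantile regression and support vector regression[J]. Journal of Statistical Planning and Inference, 2012, 142(12): 3107–3122.

[10] Yatracos Y G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy[J]. The Annals of Statistics, 1985, 13(2): 768–774.

[11] Baraud Y. Tests and estimation strategies associated to some loss functions[J]. Probability Theory and Related Fields, 2021. arXiv:2003.12544.

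[12] Baraud Y. From robust tests to Bayes-like posterior distributions[J]. Probability Theory and Related Fields, 2024. arXiv:2107.12011.

[13] Freund Y, Schapire R E. Adaptive game playing using multiplicative weights[J]. Games and Economic Behavior, 1999, 29: 79–103.

[14] Dudík M, Hofmann K, Schapire R E, Slivkins A, Zoghi M. Contextual dueling bandits[C]. Conference on Learning Theory, 2015.

[15] Langford J, Shawe-Taylor J. PAC-Bayes & margins[C]. Advances in Neural Information Processing Systems 15, 2002.

[16] Long P M, Servedio R A. Learning large-margin halfspaces with more malicious noise[C]. Advances in Neural Information Processing Systems 24, 2011.

[17] Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes[C]. International Conference on Machine Learning, 2013.

[18] Tsybakov A B. Introduction to nonparametric estimation[M]. New York: Springer, 2009.
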